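# When have we matched 'em all? Undecidability of solution diversification in graph matching matched filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matched filter of Li et al. [1] searches a background graph for multiple copies of a template. It alternates between solving a graph matching problem and multiplying the similarities of the node pairs just used by $1-\epsilon$. We ask when this iteration can be stopped. For templates with at most two nodes, we prove that it is eventually periodic, so one can compute when its last new match appears. For every template with at least three nodes, there is a single background on which it is undecidable, at every rational $\epsilon$, whether all embedded copies are returned. The waiting time for the last copy has no computable bound. Undecidability persists when each round is a linear assignment problem, which the Frank–Wolfe implementation solves exactly. We also exhibit a Multiple Correlated Erdős–Rényi model in which the probability of recovering every copy is not a computable number.

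**Index Terms:** graph matching, subgraph detection, solution diversification, multiplicative weights, undecidability

## I. Introduction

Given a template $A\in\mathcal G_m$ and a background $B\in\mathcal G_n$, where $\mathcal G_n$ is the set of simple graphs on $[n]=\{1,\dots,n\}$ and $m<n$, the subgraph matching problem asks for the placement of $A$ in $B$ that best preserves its edge structure. The matched filter of Sussman et al. [2] pads the template to the size of the background and applies the Frank–Wolfe method to the resulting graph matching problem.

A background often contains several copies of the template. To find more than one, Li, Johnson, Sussman, Priebe and Lyzinski [1] include a node-pair similarity matrix in the objective, and down-weight ("mask") the entries used by each recovered match. In a model with two copies, they prove that one mask moves the optimizer from the stronger copy to the weaker one. They then propose repeating the step to uncover further copies.

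Our question is *whether one can tell when the repetition has found everything it will find*. To our knowledge this has not been asked. The ranking procedures of Murty [3] and Lawler [4] partition the search space, and so stop on their own. Penalty methods such as [1] and [5] may return old solutions many times before returning a new one. Since the mask only shrinks finitely many numbers, one might expect it to settle into a recognizable cycle. We show that this is true for templates with at most two nodes, and that for every larger template the iteration can simulate a universal computer.

The closest earlier work concerns the computational power of other iterative methods. Disser and Skutella [6] showed that a run of the simplex method can implicitly solve NP-hard problems. Wang [7] recently showed that AdaBoost need not converge to a cycle. Andrade, Frongillo and Piliouras [8] proved that continuous-time replicator dynamics on matrix games is Turing complete, leaving the discrete multiplicative weights update open. For each rational step size, Hirota [9] constructed a game in which simultaneous multiplicative weights has a noncomputable basin probability; our Corollary 1 is a statement of the same kind.

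The constructions in [8], [9] have a numerical payoff matrix at their disposal. Here the only update is multiplication by one fixed factor along an optimal match. Moreover, one background serves for all penalties, and we determine exactly which templates are universal.

We begin by stating the iteration precisely.

### A. Iterated masking

A *match* is an injection $\sigma:[m]\to[n]$, which we identify with its set of *pairs* $\{(i,\sigma(i))\}$. The two paddings of [1], [2] give the structural scores

$$f(\sigma)=\sum_{i\ne j}(2A_{ij}-1)(2B_{\sigma(i)\sigma(j)}-1)\quad\text{(centered)},\qquad f(\sigma)=\sum_{i\ne j}A_{ij}B_{\sigma(i)\sigma(j)}\quad\text{(naive)}.$$

A match is *optimal* if it maximizes $f$. It is a *copy* of $A$ if $B_{\sigma(i)\sigma(j)}=A_{ij}$ for all $i\neq j$.

**Definition 1.** Let $S\in[0,\infty)^{m\times n}$, $\lambda>0$ and $\epsilon\in(0,1)$, and put $\beta=1-\epsilon$. The *run* $\sigma_1,\sigma_2,\dots$ is defined by $S^{(1)}=S$ and

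$$\sigma_t=\operatorname*{argmax}_\sigma\Big\{f(\sigma)+\lambda\sum_{e\in\sigma}S^{(t)}_e\Big\},\qquad S^{(t+1)}_e=\begin{cases}\beta S^{(t)}_e&\text{if }e\in\sigma_t,\\ S^{(t)}_e&\text{otherwise.}\end{cases}\tag{1}$$

Ties are broken by a fixed ordering of the matches.

As in the theory of [1], each round is solved exactly. Theorem 3 also covers the Frank–Wolfe implementation.

### B. Notations

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $[\![\,\cdot\,]\!]$ for an indicator. Floors and positive parts $x^+$ of vectors are taken coordinatewise. The *weight* of a set is the sum of the current weights of its elements. A graph is *rigid* if its only homomorphism to itself is the identity. A real number is *computable* if an algorithm can approximate it to any requested accuracy.

## II. Stopping the masked filter

All proofs are in the Appendix.

### A. What the mask is guaranteed to find

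Individual pairs are discovered quickly, by the counting argument familiar from multiplicative weights methods.

**Proposition 1.** *Let $S\ne0$ have largest entry $S_{\max}$, and put $T(\theta)=mn\big(1+\epsilon^{-1}\log^+(mS_{\max}/\theta)\big)$. Under either padding:*

i. *every pair $e$ that has $S_e>0$ and lies in an optimal match is used within $T(S_e)$ rounds;*

ii. *at most $T(1/\lambda)$ rounds return a match that is not optimal.*

Part i concerns the quantity reported in Table I of [1], namely the candidates recovered for each template node. It does not say which candidates are returned *together*. That can be determined in the following cases.

**Theorem 1.** *Under either padding, suppose that $m\le2$ or that the optimal match is unique. Then the run is eventually periodic. If $S,\lambda,\epsilon$ are rational, an algorithm computes the set of matches ever returned and the round in which the last new one appears.*

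The case $m=2$ is not a finite-state problem, since different pairs can be penalized at different rates. The proof rests on a conservation law: one extra penalty now changes the later penalty counts by at most one unit in total. This is the absence of fan-out that Mayr and Subramanian [10] identified in comparator circuits and greedy matching. We deduce periodicity by proving a lattice analogue of Kohlberg's theorem on invariant half-lines [11].

### B. Undecidability

A third template node can act as a clock that dictates which comparison the other two make in each round. This leads to our main result.

**Theorem 2.** *There are absolute constants $N$ and $n_0$ with the following property. For every $m\ge3$ and every $A\in\mathcal G_m$, there is a $B\in\mathcal G_{m+n_0}$ containing copies $\pi_1,\dots,\pi_N$ of $A$ such that, under centered padding and for all rational $\epsilon\in(0,1)$ and $\lambda>0$:*

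i. *no algorithm decides, given a rational $S\in[0,1]^{m\times n}$, whether the run returns all of $\pi_1,\dots,\pi_N$;*

ii. *among the runs that do return them all, the number of rounds needed is not bounded by any computable function of $S$.*

*If $A$ is rigid and contains a triangle, then $B$ can be chosen so that $\pi_1,\dots,\pi_N$ are the only optimal matches, and i and ii hold under both paddings.*

Almost all graphs are rigid [12, Ch. 4] and contain a triangle, so the last sentence applies to a typical large template.

Theorems 1 and 2 classify the templates. Under centered padding, *whether a given match of $A$ is ever returned is decidable if and only if $A$ has at most two nodes*. By part ii, any computable stopping rule that always stops will sometimes miss a copy that the run would have found.

The construction needs neither ties in (1) nor exactly tuned similarities, and so it has a consequence for random inputs. The maps $\pi_j$ will depend only on $m$. Draw $A$ uniformly from $\mathcal G_m$, let $B$ agree with $A$ along each $\pi_j$, and fill in the rest of $B$ with independent fair coins. This is the Multiple Correlated Erdős–Rényi model of [1] with edge probability $1/2$ and all correlations equal to one.

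**Corollary 1.** *Fix a sufficiently large $m$ and rational numbers $\epsilon\in(0,1)$ and $\lambda\in(0,1/m)$. Draw $(A,B)$ as above, and independently draw $S$ with i.i.d. $\mathrm{Unif}[0,1]$ entries. Under either padding, the probability that the run returns all $N$ embedded copies is not a computable number.*

One might suspect that the difficulty comes from the quadratic term, or from replacing Frank–Wolfe by an exact solver. The next result rules out both explanations. An edgeless template under naive padding has $f\equiv0$, so each round is a linear assignment problem.

**Theorem 3.** *There are $m<n$ and two pairs $e,e'\in[m]\times[n]$ such that, when $f\equiv 0$, the following holds for every rational $\epsilon\in(0,1)$. No algorithm decides, given a rational $S$, whether some $\sigma_t$ contains both $e$ and $e'$. This remains true if each round is computed by the Frank–Wolfe routine of [1] from an arbitrary initialization.*

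Thus each pair of positive similarity appears within a polynomial number of rounds, while the joint appearance of two pairs is undecidable.

**Remark 1.** When $f\equiv0$, the iteration (1) is the scheme of Freund and Schapire [13] for the zero-sum game with payoff $[\![e\in\sigma]\!]$. One player runs multiplicative weights over pairs, and the other best responds with a match. Theorem 3 therefore gives one zero-sum game with $0/1$ payoffs in which this scheme has undecidable behavior for every rational multiplier $\beta\in(0,1)$.

## III. Conclusion and discussion

Iterated masking finds the relevant node pairs quickly, but it has no general stopping rule for whole matches once the template has three nodes. Where a complete list is required, it must be supplemented, for instance by the partitioning of [3], [4].

Our negative results are worst-case statements in exact arithmetic. They rely on several matches sharing the best structural score, as exact copies do, and Theorem 1 shows that this is necessary. Corollary 1 is driven by events of small probability. We have not optimized $N$ or $n_0$, and the proof of Theorem 2 selects its background nonconstructively from a finite list.

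Two questions remain open. What is the least number of optimal matches for which undecidability occurs? Does it occur when $S$ is constant and the background is the input?

## IV. Appendix

### A. Proof of Proposition 1

If $\sigma_t$ has weight at least $\theta$ in round $t$, it contains a pair of weight at least $\theta/m$. Since $\beta\le e^{-\epsilon}$, a given pair can be used at most $1+\epsilon^{-1}\log^+(mS_{\max}/\theta)$ times while it is that heavy. Hence there are at most $T(\theta)$ such rounds.

Now compare $\sigma_t$ with an optimal match in (1). If that optimal match contains a pair $e$ that has not yet been penalized, then $\sigma_t$ has weight at least $S_e$. This proves i. If $\sigma_t$ is not optimal, then it has weight at least $1/\lambda$, because $f$ is integer valued. This proves ii. ∎

### B. Proof of Theorem 1

The proof has three steps. We first prove a periodicity lemma for nonexpansive lattice maps. We then show that the run is governed by such a map when $m\le2$. Finally, we show that a period can be certified.

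Let $V$ be a finite set of size $\nu$. Add an index $0$, with the convention that every vector has $x_0=0$. For a fixed positive integer $C$, the *type* of $x\in\mathbb Z^V$ is the list of differences $x_u-x_v$, for $u,v\in V\cup\{0\}$, each truncated to $[-C,C]$.

**Lemma 1.** *Let $F:\mathbb N^V\to\mathbb N^V$ satisfy $\|F(x)-F(y)\|\le\|x-y\|$, and suppose that $F(x)-x$ depends only on the type of $x$. Then the types along every orbit of $F$ are eventually periodic.*

*Proof.* There are finitely many types, so $F(x)-x$ is bounded.

A *layering* is an ordered partition $\Pi=(I_0,\dots,I_r)$ of $V\cup\{0\}$ with $0\in I_0$. A vector is *flat* if it is constant on each layer, and hence zero on $I_0$. It is *monotone* if, in addition, these constants are nondecreasing in the layer index.

Let $g$ equal $i$ on $I_i$. For integer vectors $x$ that are nonnegative on $I_0$, define

$$F_\Pi(x)=F(x+Mg)-Mg,$$

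which is independent of the integer $M$ once $M$ is large. The map $F_\Pi$ preserves its domain, is nonexpansive, and commutes with adding flat integer vectors.

We use the following compactness property. Any sequence $y^j\in\mathbb N^V$ has a subsequence along which each difference $y^j_u-y^j_v$ is constant or tends to $\pm\infty$. Group the indices with constant differences, and list the groups in increasing order. This gives a layering $\Pi$. If $y$ is any member of the subsequence, then for every $p$,

$$F^p(y^j)-y^j=F_\Pi^p(y)-y\quad\text{for all large }j\text{ in the subsequence}.\tag{2}$$

Call $(\Pi,\chi)$ *good* if $\chi\in\mathbb R^V$ is monotone for $\Pi$ and

$$\liminf_{p\to\infty}\ \frac1p\inf_y\|F_\Pi^p(y)-y-p\chi\|=0.$$

*A good pair exists.* Fix $p$, and define on $[0,\infty)^V$

$$\Phi(z)=\int_0^1F^p(\lfloor z+\theta\mathbf 1\rfloor)\,d\theta .$$

This map extends $F^p$. It is nonexpansive, because $\int_0^1|\lfloor s+\theta\rfloor-\lfloor s'+\theta\rfloor|\,d\theta=|s-s'|$. For $\eta>0$, the contraction $\Phi/(1+\eta)$ has a fixed point $z$. With $y=\lfloor z\rfloor$,

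$$\|F^p(y)-y-\eta z\|\le\|\Phi(y)-\Phi(z)\|+\|z-y\|\le2\nu .$$

In particular, $\eta z$ is bounded as $\eta\to0$. Let $\eta\to0$ along a sequence for which (2) holds, with layering $\Pi_p$, and for which $\eta z$ tends to a limit $p\chi_p$. Then $\chi_p$ is monotone for $\Pi_p$, and some $y_p$ satisfies

$$\|F_{\Pi_p}^p(y_p)-y_p-p\chi_p\|\le2\nu.$$

The vectors $\chi_p$ are bounded. Along some sequence $p\to\infty$, therefore, $\Pi_p$ is constant and $\chi_p$ converges. The limit is a good pair.

*A good pair has uniform drift.* For a flat integer vector $v$, nonexpansiveness and commutation give

$$\|F_\Pi^{k+p}(y)-F_\Pi^k(y)-v\|\le\|F_\Pi^p(y)-y-v\|.\tag{3}$$

Take $v=\lfloor p\chi\rfloor$ and sum over $k=0,p,2p,\dots$ to obtain

$$\limsup_{k\to\infty}\|F_\Pi^k(y)/k-\chi\|\le\frac{\|F_\Pi^p(y)-y-p\chi\|+2\nu}{p}.$$

The left side does not depend on $p$ or, by nonexpansiveness, on $y$. For a good pair it is therefore zero. So the orbit $x^k=F_\Pi^k(0)$ satisfies $x^k/k\to\chi$, and (3) with $y=0$ yields

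$$\sup_k\|x^{k+p}-x^k-p\chi\|=o(p).\tag{4}$$

*A finest good pair has a periodic orbit.* Choose a good pair with as many layers as possible. Suppose that a difference $x^k_u-x^k_v$ within one layer tends to infinity along a sequence $k_j$. Put $y^j=x^{k_j}+M_jg$, where $M_j$ is so large that consecutive layers are in order and at least $j$ apart, and

$$F^p(y^j)-y^j=x^{k_j+p}-x^{k_j}\quad\text{for all }p\le j.$$

Compactness gives a layering $\Pi'$ that strictly refines $\Pi$ and respects its order. The vector $\chi$ is monotone for $\Pi'$, so $(\Pi',\chi)$ is good by (2) and (4). This contradicts our choice.

All differences within layers are thus bounded along the orbit. Hence $x^{k+p}-x^k$ is flat for some $k$ and some $p\ge1$. By commutation, this increment is the same for all larger $k$, so it equals $p\chi$. It follows that $\chi$ is rational and that $x^k-k\chi$ is bounded.

*Return to $F$.* Since $\chi$ is monotone, a single large $M$ keeps the layers of $x^k+Mg$ in order and more than $C$ apart for all $k$. These points form an orbit of $F$.

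By nonexpansiveness, every orbit $y^k$ of $F$ now has $y^k-k\chi$ bounded. As $\chi$ is rational, this vector takes finitely many values. For large $k$ it determines the type of $y^k$, because $y^k_u-y^k_v>C$ whenever $\chi_u>\chi_v$. It therefore determines its own next value, and the lemma follows. ∎

**Periodicity of the run.** By Proposition 1, only optimal matches are returned after some round; when $S=0$ this is immediate. This settles the case of a unique optimal match.

Let $m=2$, and let $V$ be the set of pairs that lie in optimal matches, so that each optimal match is a two-element subset of $V$. The case $m=1$ is covered by adding a common element of weight zero to every match. From some round on, each step penalizes the heaviest optimal match, and rescaling all weights does not affect this choice. If all weights on $V$ vanish, the run is constant from then on.

Otherwise, rescale and write the weights as $s_u\beta^{x_u}$, with $x\in\mathbb N^V$ and fixed $s_u\in\{0\}\cup(1,1/\beta]$. A step adds one to two coordinates of $x$. Let $G(x)$ be the result of taking steps from $x$ for as long as some optimal match weighs more than $1$. Each such step removes more than $\epsilon$ from a total weight of at most $\nu/\beta$. There are therefore at most $\nu/(\beta\epsilon)$ of them. Put

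$$F(x)=(G(x)-\mathbf 1)^+ .$$

If $s_u>0$ then $G(x)_u\ge1$. So the weights at $F(x)$ are those at $G(x)$ multiplied by $1/\beta$. The remainder of the run is thus the concatenation of the steps taken along an orbit of $F$. We verify the two hypotheses of Lemma 1.

*Nonexpansiveness.* It suffices to prove $\|G(y)-G(x)\|\le1$ when $y=x+\mathbf e_u$, where $\mathbf e_u$ is a unit vector. We induct on the total number of steps taken from $x$ and from $y$. If no step is taken from $x$, none is taken from $y$. Otherwise, let $\sigma$ be the match chosen at $x$.

- Suppose $u\notin\sigma$. Then $\sigma$ has the same weight at $y$, and no competitor is heavier at $y$ than at $x$. So $\sigma$ is also chosen at $y$. After this step, the two states still differ by $\mathbf e_u$.
- Suppose $\sigma=\{u,v\}$. The step from $x$ leads to $y+\mathbf e_v$, which differs from $y$ by a unit vector.

In both cases the induction hypothesis applies.

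*Dependence on type.* The steps taken from $x$, and the vector $F(x)-x$, are determined by which $x_u$ vanish and by the signs of finitely many fixed expressions $\sum_ic_i\beta^{x_{u_i}}$, with $u_i\in V\cup\{0\}$. We claim that each such sign is determined by the type when $C$ is large.

We induct on the number of nonzero terms. Choose $C_0$ with $\beta^{C_0}\sum_i|c_i|<\min_i|c_i|$, and take $C>C_0$. If the exponents are pairwise more than $C_0$ apart, the term with the smallest exponent gives the sign. Otherwise, the type identifies two exponents within $C_0$ of each other, together with their difference. Merging these two terms gives one of finitely many shorter expressions, which proves the claim.

Lemma 1 now shows that the run is eventually periodic.

**Certifying a period.** Given $t_0$ and $p$, let $\mu_e$ count the uses of $e$ in rounds $t_0+1,\dots,t_0+p$. This block repeats forever if and only if, for all $j\in[p]$ and $i\in\mathbb N$, the match $\sigma_{t_0+j}$ is selected under the similarities $S_e^{(t_0+j)}\beta^{i\mu_e}$.

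Each difference of scores is a rational polynomial in $\beta^i$, so its sign is constant beyond a computable value of $i$. The condition is therefore decidable. A search over $(t_0,p)$ terminates, and every match that is ever returned appears by round $t_0+p$. ∎

### C. Proof of Theorem 2

The proof has three steps. We first show that a periodic schedule of two-way comparisons can simulate a counter machine (Lemma 2 and Proposition 2). We then build a background in which the mask itself enforces that schedule (Proposition 3). Finally, we deduce the statements about finding all copies.

Consider a set of weighted *cells*, consisting of two *switches* $a,b$ and *registers* $1,\dots,R$. The registers are split into two classes $\mathcal R_a$ and $\mathcal R_b$. A *program* is a list of $L$ *phases*, repeated cyclically, and one repetition is a *pass*. Each phase is one of the following:

- a *tick* of a cell $e$, which has the single *option* $\{e\}$;
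- a *contest* between $c\in\mathcal R_a$ and $d\in\mathcal R_b$, which has the two options $\{a,c\}$ and $\{b,d\}$.

In each phase the heaviest option *wins*, and its cells are penalized, meaning that their weights are multiplied by $\beta$.

Put $s_i=\frac\epsilon2\big(1-\frac{(i-1)\epsilon}{R}\big)$, so that

$$\epsilon/2=s_1>s_2>\dots>s_R>\beta s_1.\tag{5}$$

The weights *encode* the contents $x\in\mathbb N^R$ at scale $\kappa$ if $w_a=w_b=\kappa$ and $w_i=\kappa s_i\beta^{x_i}$ for every register $i$.

**Lemma 2.** *Let $c,c'$ lie in one class and $d,d'$ in the other, and suppose that $x_d=0$. Each instruction below is performed by a list of phases that does not depend on $\epsilon$ or $x$, ticks every cell, and changes the scale from $\kappa$ to $\kappa\beta^2$.*

i. *TEST, with $d'\ne d$: add $[\![x_c>0]\!]$ to $x_d$ and $[\![x_c=0]\!]$ to $x_{d'}$.*

ii. *MOVE, with $c'\neq c$: if $x_c>0$, transfer one unit from $x_c$ to $x_{c'}$.*

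*All other contents are unchanged. Every contest is won by a margin of at least $\kappa\delta$, where $\delta=\beta\epsilon^2/(2R)$. In every contest, some switch outweighs every register.*

*Proof.* For TEST, set $c'=c$ and $E=\{a,b,c\}$. For MOVE, set $d'=d$ and $E=\{a,b,c,d\}$. Use the following phases.

1. If $c>d$, tick $d$.
2. Hold the contest between $c$ and $d$.
3. Hold the contest between $c'$ and $d'$.
4. Add ticks so that, counting step 1, each cell in $E$ is ticked once and every other cell twice.

By (5), after step 1 we have $\kappa\beta s_c<w_d<\kappa s_c$, and both gaps are at least $\kappa\delta$. The switches have equal weights in step 2. So the option containing $c$ wins exactly when $x_c=0$.

In step 3, the switch that has just lost weighs $\kappa$ and the other weighs $\kappa-\kappa\epsilon$. Every register weighs at most $\kappa\epsilon/2$. So the switch that lost now wins, by at least $\kappa\epsilon/2$.

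The two contests therefore penalize each switch once. They also penalize $c$ and $d'$ if $x_c=0$, and $d$ and $c'$ otherwise. Including the ticks, the numbers of penalties are as follows.

- In TEST, $d$ receives $2+[\![x_c>0]\!]$ and $d'$ receives $2+[\![x_c=0]\!]$.
- In MOVE, $c$ receives $2-[\![x_c>0]\!]$ and $c'$ receives $2+[\![x_c>0]\!]$.

Every other cell receives exactly two. ∎

A *two-counter machine* has finitely many states and two counters with values in $\mathbb N$. Depending on its state and on which counters vanish, it moves to a new state and changes each counter by $-1$, $0$ or $1$, never going below zero. By Minsky's theorem [14, Ch. 14], there is such a machine for which it is undecidable, given $k$, whether the halting state is reached from the counter values $(k,0)$. Fix this machine, and let it idle once it halts.

**Proposition 2.** *There is a program that ticks every cell, with a register $h\in\mathcal R_a$, for which the following holds. For each rational $\epsilon$ and each $k\in\mathbb N$, one can compute rational initial weights $w^{[k]}$ in $(0,1]$ such that:*

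i. *no contest is tied, and the sequence of winners depends on $k$ but not on $\epsilon$;*

ii. *part i persists, with the same winners, if each initial weight is multiplied by a factor in $[1-\delta/4,1]$;*

iii. *the option $\{a,h\}$ wins at some time if and only if the machine halts from $(k,0)$.*

*Proof.* Reserve two registers in each class. One always holds $0$ and serves as $d$ in MOVE. The other is a trash register. A register known to hold at most $2$ can then be cleared by two MOVEs to the trash.

For $c\in\mathcal R_a$, one TEST writes $[\![x_c>0]\!]$ into an empty work register of $\mathcal R_b$. A TEST of that register then writes $[\![x_c>0]\!]$ and $[\![x_c=0]\!]$ into empty work registers of $\mathcal R_a$. Thus bits can be copied and negated. Moving copies of two bits into one empty register and testing it gives their OR. Hence any Boolean function of the bits $[\![x_c>0]\!]$, $c\in\mathcal R_a$, can be written into $\mathcal R_a$, using finitely many work registers that each hold at most $2$.

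Store the two counters and the bits of the state in $\mathcal R_a$. A pass first computes:

- the bits of the next state;
- for each counter $c$ with prescribed change $\Delta$, two bits whose sum is $[\![x_c>0]\!]+\Delta\in\{0,1,2\}$;
- a bit indicating that the machine has halted.

It then MOVEs once from each counter to the trash, and MOVEs the two corresponding bits into that counter. It clears the old state and MOVEs in the new one. It MOVEs the halting bit into $h$, which is used in no other instruction. Finally, it clears all work registers.

One pass thus performs one step of the machine. Let $w^{[k]}$ encode the initial configuration at scale $1$. Parts i and iii follow from Lemma 2 and its proof. For part ii, each option weighs at most $2\kappa$, so the perturbation changes a margin by at most $\kappa\delta/2$. ∎

**Selecting the copies.** Let $U(k)$ be the set of all $(\ell,O)$ such that, on input $k$, the option $O$ wins phase $\ell$ in some pass. Let $\tau(k)$ be the number of phases executed until all of these have occurred.

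By Proposition 2.iii, a computable upper bound on $\tau$ would decide halting. Since $U(k)$ takes finitely many values, there is a value $\mathcal U$ such that

$$\text{no total computable function bounds }\tau\text{ on }K=\{k:U(k)=\mathcal U\}.\tag{6}$$

The set $\mathcal U$ does not depend on $A$, $\epsilon$ or $\lambda$, and it contains at least one option of each phase. Put $N=|\mathcal U|$.

**The background.** The nodes of $B$ form $m$ parts:

$$V_1=\{q_1,\dots,q_L\},\quad V_2=\{a,b,u_2\},\quad V_3=\mathcal R_a\cup\mathcal R_b\cup\{u_3\},\quad V_i=\{u_i\}\ \ (4\le i\le m).$$

So $n_0=L+R+1$. Each $(\ell,O)\in\mathcal U$ defines a match. It sends $1$ to $q_\ell$, and sends $i\ge2$ to the element of $O\cap V_i$, or to $u_i$ if there is none. These matches are $\pi_1,\dots,\pi_N$. Since every cell is ticked, every node is in the image of one of them.

Call two nodes *compatible* if they lie in the image of a common $\pi_j$. Put no edges inside a part. For $u\in V_i$ and $v\in V_{i'}$ with $i\ne i'$, set

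$$B_{uv}=\begin{cases}A_{ii'}&\text{if }u,v\text{ are compatible},\\1-A_{ii'}&\text{otherwise.}\end{cases}$$

Each $\pi_j$ is then a copy of $A$. We will use the following property:

$$\text{every pairwise compatible set containing }q_\ell\text{ lies in one of the copies of phase }\ell.\tag{7}$$

Indeed, each node of such a set lies in a copy of phase $\ell$. If there are two such copies, they differ only in their options $\{a,c\}$ and $\{b,d\}$. But $a$ is compatible with no register of $\mathcal R_b$, $b$ with no register of $\mathcal R_a$, and no two nodes of one part are compatible. So the set cannot meet both options.

**The similarities.** Define

$$W=\frac{(R+3)L}{\epsilon},\qquad W_\ell=W\Big(1-\frac{(\ell-1)\epsilon}{L}\Big).$$

Then

$$W_\ell-W_{\ell+1}=R+3\quad(\ell<L),\qquad W_L-\beta W_1=R+3.\tag{8}$$

Give $q_\ell$ the weight $W_\ell$, give the cells the weights $w^{[k]}$, and give each $u_i$ the weight $1$. Let $S^{[k]}_{iv}$ be $\rho$ times the weight of $v$ if $v\in V_i$, and $0$ otherwise. Here $\rho>0$ is rational and small enough that the entries of $S^{[k]}$ sum to less than $\min(1,1/\lambda)$ for every $k$.

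**Proposition 3.** *For $k\in K$, round $t$ of the run on $S^{[k]}$ returns the copy defined by the $t$-th executed phase and its winner.*

*Proof.* We induct on $t$ and omit the factor $\rho$. Suppose that round $t$ corresponds to phase $\ell$, after $p$ complete passes.

Every node of $V_2\cup V_3$ was used in each pass, so it weighs at most $\beta^p$. The node $q_j$ weighs $\beta^{p+1}W_j$ if $j<\ell$, and $\beta^pW_j$ otherwise. By (8), the pair $(1,q_\ell)$ outweighs every other pair in row $1$ by at least $(R+3)\beta^p$.

The similarity term in (1) is less than $1$ and $f$ is integer valued. So $\sigma_t$ is optimal, and is therefore a copy of $A$. By the definition of $B$, the nodes $\sigma_t(i)$ that lie in their own part $V_i$ are pairwise compatible. Only these nodes contribute to the weight of $\sigma_t$.

Suppose that $\sigma_t(1)\ne q_\ell$, and replace $\sigma_t$ by a copy of phase $\ell$. This gains at least $(R+3)\beta^p$ in row $1$, loses at most $2\beta^p$ in rows $2$ and $3$, and loses nothing elsewhere. That is impossible, so $\sigma_t(1)=q_\ell$.

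By (7), the contributing nodes lie in a copy of phase $\ell$. All pairs of that copy have positive weight, so $\sigma_t$ equals it. Finally, the winner of the phase belongs to $\mathcal U$ because $k\in K$, and its copy is strictly the heaviest of phase $\ell$. ∎

**Conclusion.** For $k\in K$, the run on $S^{[k]}$ returns all $N$ copies, and the last one first appears in round $\tau(k)$. Since $S^{[k]}$ is computable from $k$, part ii follows from (6).

Suppose that an algorithm as in part i existed. Given any $k$, apply it to $S^{[k]}$. If it answers yes, simulate the run until all copies have appeared and output the number of rounds. Otherwise output $0$. This total computable function equals $\tau$ on $K$, contradicting (6).

Finally, let $A$ be rigid, and label it so that nodes $1,2,3$ form a triangle. Incompatible nodes in different parts occur only within $V_1\cup V_2\cup V_3$, where they are nonadjacent. Hence the map sending $V_i$ to $i$ is a homomorphism $B\to A$.

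Under either padding, an optimal match $\sigma$ is a homomorphism $A\to B$. By rigidity, the composition of the two maps is the identity, so $\sigma(i)\in V_i$ for all $i$. These nodes are pairwise compatible, and (7) shows that $\sigma$ is one of the $\pi_j$. Proposition 3, and with it parts i and ii, then holds under both paddings. ∎

### D. Proof of Corollary 1

Let $P$ be the probability in question, and let $P_t$ be the probability that all copies appear within $t$ rounds. Then $P_t$ increases to $P$. For fixed $(A,B)$, the matrices $S$ that produce a given sequence $\sigma_1,\dots,\sigma_t$ are described by rational linear inequalities. So $P_t$ is a rational number computable from $t$.

Fix a rigid $A^*\in\mathcal G_m$ with a triangle on nodes $1,2,3$, and let $B^*$ be its background from Appendix C. The pair $(A^*,B^*)$ has positive probability. Put $\gamma=\min(\delta/4,1/W)$. Let $Q_k$ be the event that $(A,B)=(A^*,B^*)$ and

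$$(1-\gamma)S^{[k]}_{iv}\le S_{iv}\le S^{[k]}_{iv}\quad\text{for all }i\text{ and all }v\in V_i .$$

Then $\mathbb P(Q_k)$ is a positive rational number computable from $k$.

Let $k\in K$ and suppose that $Q_k$ occurs. Since $\lambda<1/m$, only optimal matches are returned. These are the $\pi_j$, so the unconstrained entries of $S$ play no role. In the proof of Proposition 3, the margin in row $1$ drops by at most $\gamma W\beta^p\le\beta^p$, and still exceeds $2\beta^p$. The contests have the same winners by Proposition 2.ii. So the last copy first appears in round $\tau(k)$, and

$$P-P_t\ge\mathbb P(Q_k)\quad\text{whenever }k\in K\text{ and }t<\tau(k).$$

If $P$ were computable, then for every $k$ we could find a $t$ with $P-P_t<\mathbb P(Q_k)$. This $t$ would bound $\tau(k)$ on $K$, contradicting (6). ∎

### E. Proof of Theorem 3

We regard the positive entries of $S$ as a weighted bipartite graph between rows and columns, adding zero columns so that $m<n$. Every matching of this graph extends to a match. So the positive pairs of $\sigma_t$ form a maximum-weight matching. We realize the program of Proposition 2 so that this matching is unique in every round.

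**The cells.** Take two columns $y_a,y_b$, a row $r$, and a row $r_c$ for each register $c$. Represent the cells by the edges

$$a=(r,y_a),\qquad b=(r,y_b),\qquad c=(r_c,y_b)\ \ (c\in\mathcal R_a),\qquad d=(r_d,y_a)\ \ (d\in\mathcal R_b),$$

with weights $w^{[k]}$. Call this graph $\Gamma$. A vertex of $\Gamma$ is *free* in phase $\ell$ if it is an endpoint of a cell in an option of that phase.

In a tick, the free vertices induce only the ticked edge. In a contest, they induce the path with consecutive edges $d,a,b,c$. Its maximal matchings are $\{a,c\}$, $\{b,d\}$ and $\{c,d\}$. The last is strictly lighter than one of the others, because some switch outweighs every register. So in each phase, the winner is the unique maximum-weight matching on the free vertices.

**The clock.** For each phase $\ell$ and each vertex $v$ of $\Gamma$ that is not free in it, add a star with $L$ edges. Its center is a new vertex on the side opposite to $v$, and its $j$-th edge has weight $W_j$. The $\ell$-th edge ends at $v$, and the others end at new leaves.

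Let $M_j$ be the set of $j$-th edges of all the stars. This is a matching, and the vertices of $\Gamma$ that it covers are exactly those that are not free in phase $j$.

We claim that in phase $\ell$, the unique maximum-weight matching is $M_\ell\cup O$, where $O$ is the winner of the phase. Suppose that this has held so far, and that $p$ passes are complete. By (8), the $\ell$-th edge of each star outweighs its other edges by at least $(R+3)\beta^p$. The cells weigh at most $(R+2)\beta^p$ in total. A matching uses at most one edge of each star, so any matching that omits an edge of $M_\ell$ is lighter than $M_\ell$ alone. The optimum therefore contains $M_\ell$, and its remaining edges form the best matching on the free vertices. This proves the claim.

By Proposition 2.iii, the pairs $e=a$ and $e'=h$ occur in a common $\sigma_t$ if and only if the machine halts from $(k,0)$.

**The Frank–Wolfe routine.** When the template is edgeless and the padding is naive, the relaxed objective in [1] is linear on the doubly stochastic matrices. The first search direction maximizes it, and exact line search makes every iterate after the initialization a maximizer. The final iterate $X$ is thus a convex combination of maximizing permutation matrices. In particular, it equals $1$ on $M_\ell\cup O$.

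The routine returns a permutation $\pi$ that maximizes $\sum_iX_{i\pi(i)}$. If $X_{iv}=1$ and $\pi(i)\ne v$, then $X_{i\pi(i)}=X_{\pi^{-1}(v)v}=0$, and exchanging these two assignments would increase the sum. So $\pi$ contains $M_\ell\cup O$. It contains no further positive pair, because $M_\ell\cup O$ has maximum weight. The routine therefore uses the same positive pairs as the exact run in every round, whatever its initializations. ∎
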